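\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,compress]{cite}

\theoremstyle{remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\CO}{\mathcal{CO}}
\newcommand{\supO}{\sup\mathcal{O}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title{Supremal Relatively Observable Sublanguages: Almost-Linear Time on Normal Automata and a Tight Deterministic Bound in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to compute the supremal relatively observable sublanguage of a regular language. The specification is a generator with $n$ states and event set $\Sigma$, whose state determines the plant state. If this generator is also a normal automaton, as in the main theorem of Cai, Zhang and Wonham, we compute the supremal sublanguage in deterministic time $(n|\Sigma|)^{1+o(1)}$, with or without a controllability requirement. Without the normal automaton condition the time is $(2^n|\Sigma|)^{1+o(1)}$, and we prove unconditionally that the base $2$ is optimal: for no $c<1$ can a deterministic random access machine decide emptiness of the supremal sublanguage in time $O(2^{cn})$, even with three events and no control. This emptiness problem is EXPTIME-complete. Finally, when the projection is an observer, the ambient language is the closure of the specification, and control is absent, we give a formula for the supremal sublanguage. Membership is then decidable in polynomial time, but emptiness is PSPACE-complete and exponentially many states may be needed. This corrects an earlier claim of polynomial-time computability.
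\end{abstract}

\section{Introduction}\label{sec:intro}

A supervisor that sees only some events of a discrete-event plant must take the same decision after any two strings that look alike. The languages it can achieve are the controllable and \emph{observable} ones \cite{LW88,Cie88}. A union of observable languages need not be observable, so a specification usually has no largest achievable sublanguage. Cai, Zhang and Wonham \cite{CZW15} addressed this by testing observability against a fixed \emph{ambient} language. The resulting property, \emph{relative observability}, lies between observability and normality and survives unions. Each specification $K$ therefore has a supremal relatively observable sublanguage $\supO(K)$.

The main theorem of \cite{CZW15} computes $\supO(K)$ from a plant with state set $Q$ and a generator $\K$ with $n$ states and $m$ transitions. It makes two assumptions: the state of $\K$ determines the plant state (Assumption~1), and it determines the set of states that an observer considers possible (Assumption~2, the ``normal automaton'' condition of \cite{CM89}). The time bound given there is $O((n+m)2^{(n+1)|Q|})$. Assumption~1 costs only a product with the plant. Assumption~2 costs a subset construction, which makes the bound doubly exponential.

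The best improvement we know of is due to Alves, Carvalho and Basilio \cite{ACB17}. Their algorithm repeatedly builds verifier automata on pairs of states; it is singly exponential in general and polynomial for normal (state-partition) automata. In \cite{CZW18}, a fixpoint iteration on languages yields a singly exponential bound on the number of states, and is extended to include controllability. Synthesis under partial observation has long been known to be intractable in general \cite{Tsi89}, but these works do not determine the cost of relative observability, either with or without Assumption~2.

In this paper we determine the deterministic cost in both cases, up to lower-order terms in the exponent. Assumption~1 is in force throughout, and $\Sigma$ is the event set.
\begin{itemize}
\item Under Assumption~2, the supremal sublanguage is computable in deterministic time $\mu^{1+o(1)}$ and in expected time $O(\mu\log^4\mu)$, where $\mu=n|\Sigma|$ is the size of the transition table of $\K$ (Theorem~\ref{thm:main}). The same bounds hold with controllability, and for a general regular ambient language, presented as the closed behavior of $\K$.
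\item Without Assumption~2, time $(2^n|\Sigma|)^{1+o(1)}$ suffices (Corollary~\ref{cor:general}). For no $c<1$ can a deterministic random access machine even decide whether $\supO(K)=\emptyset$ in time $O(2^{cn})$, and this decision problem is EXPTIME-complete (Theorem~\ref{thm:lower}). The lower bound needs three events and no unproved hypothesis. As it concerns a one-bit answer, it is not a consequence of the size of the output.
\item If the projection is an observer for $K$, then $\supO(K)$ has an explicit description and a polynomial membership test. Emptiness, however, is PSPACE-complete, and every generator of $\supO(K)$ may be exponentially large (Theorem~\ref{thm:observer}). Thus the conclusion of \cite[Section~III-D]{CZW15}, that the observer property gives polynomial-time computation even when Assumption~2 must first be enforced, does not hold.
\end{itemize}

The key to the first result is that pairs of states need never be compared. One bit for each combination of an uncertainty set and an event, and two bits for each state, carry all the information that matters. These bits obey local rules, apart from one coreachability condition, which we hand to the decremental reachability algorithms of \cite{BPW19,Bra24}. Such algorithms have been used in a similar way for Markov decision processes \cite{CL13,CDHS19}.

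The lower bound draws on two earlier ideas. Storing configurations of an alternating machine in the knowledge of a player goes back to Reif \cite{Rei84}. Simulating a random access machine by a cyclic circuit of almost the same size, through read-once memory and a routing network, is due to Heath, Kolesnikov and Ostrovsky \cite{HKO23} and Heath \cite{Hea23}. We prove the variant of their simulation that we need, in which wires can be followed in place. We then show that relative observability and nonblocking, with no uncontrollable events, simulate alternation at a price of little more than one state per stored bit.

Section~\ref{sec:relobs} recalls relative observability. Section~\ref{sec:alg} gives the algorithm and treats observers. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes.

\section{Relative Observability and Controllability}\label{sec:relobs}

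The plant is a finite deterministic generator $\G=(Q,\Sigma,\delta,q_0,Q_m)$, with closed behavior $L(\G)$ and marked behavior $L_m(\G)$. A bar denotes prefix closure, and $\epsilon$ is the empty string. The event set splits into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$, and the projection $P:\Sigma^*\to\Sigma_o^*$ erases the latter. Strings with equal projections are \emph{lookalike}. The set of uncontrollable events is $\Sigma_u\subseteq\Sigma$, and a language $K'\subseteq L_m(\G)$ is \emph{controllable} if $\ol{K'}\Sigma_u\cap L(\G)\subseteq\ol{K'}$.

\begin{defn}[\cite{CZW15}]\label{def:ro}
Let $K'\subseteq C\subseteq L_m(\G)$. The language $K'$ is \emph{$\ol C$-observable} if, for all lookalike $s,s'\in\Sigma^*$ and all $\sigma\in\Sigma$,
\begin{align}
s\sigma\in\ol{K'},\ s'\in\ol C,\ s'\sigma\in L(\G)&\ \Rightarrow\ s'\sigma\in\ol{K'},\label{eq:ro1}\\
s\in K',\ s'\in\ol C\cap L_m(\G)&\ \Rightarrow\ s'\in K'.\label{eq:ro2}
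\end{align}
\end{defn}

For $K\subseteq C$, let $\CO(K,C)$ be the family of controllable and $\ol C$-observable sublanguages of $K$. It contains $\emptyset$ and is closed under unions, so it has a largest member $\sup\CO(K,C)$. When $\Sigma_u=\emptyset$ and $C=K$ we write $\supO(K)$; this is the language in the main theorem of \cite{CZW15}. As in \cite{CZW18}, the ambient language stays fixed when control is present. We do not study the procedure of \cite[Algorithm~3]{CZW15}, which shrinks it between rounds.

It is convenient to regard marking as one more event $\#\notin\Sigma$. Put
\[
\Sigma_\#:=\Sigma\cup\{\#\},\qquad L^\#:=L(\G)\cup L_m(\G)\#,\qquad K'^{\#}:=\ol{K'}\cup K'\#.
\]
Then (\ref{eq:ro1}) and (\ref{eq:ro2}) together say that, for all lookalike $s,s'\in\Sigma^*$ and all $\sigma\in\Sigma_\#$,
\begin{equation}\label{eq:ro}
s\sigma\in K'^{\#},\ s'\in\ol C,\ s'\sigma\in L^\#\ \Rightarrow\ s'\sigma\in K'^{\#}.
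\end{equation}

Running times refer to a unit-cost random access machine (RAM) with a finite program. It has direct and indirect addressing, conditional jumps, integer addition, subtraction, multiplication and division, bitwise Boolean operations, and an instruction for reading input bits. Memory is initially zero. An algorithm may use only integers whose bit length is polynomial in the input length. Generators are given by their transition tables.

\section{Generator-Based Computation of $\sup\CO(K,C)$}\label{sec:alg}

In this section we describe $\sup\CO(K,C)$ by four closure rules, and show that the rules can be applied in almost-linear total time. We then examine what the observer property contributes.

\subsection{Setting}

Let $K\subseteq C\subseteq L_m(\G)$ be regular, with $C\ne\emptyset$. We represent both languages by one reachable generator $\K=(Y,\Sigma,\eta,y_0,Y_m)$ with
\[
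L_m(\K)=K,\qquad L(\K)=\ol C,\qquad n:=|Y|.
\]
If $C=K$, this is simply a trim generator for $K$. We abbreviate $\eta(y_0,s)$ to $\eta(s)$. The \emph{uncertainty set} of $s\in\ol C$ is $U(s):=\{\eta(s')\mid s'\in\ol C,\ Ps'=Ps\}$. The two assumptions of \cite{CZW15} are as follows.

\smallskip
\noindent\emph{Assumption 1.} For $s,t\in\ol C$, if $\eta(s)=\eta(t)$ then $\delta(q_0,s)=\delta(q_0,t)$.

\noindent\emph{Assumption 2.} For $s,t\in\ol C$, if $\eta(s)=\eta(t)$ then $U(s)=U(t)$.
\smallskip

To obtain a generator satisfying Assumption~1, take the product of $\G$, a generator for $\ol C$, and a complete automaton for $K$, marked according to the last factor.

Adjoin a terminal vertex $y_f\notin Y$, and set $\eta(y,\#):=y_f$ for $y\in Y_m$. By Assumption~1, each $y\in Y$ has a set $F(y)\subseteq\Sigma_\#$ of \emph{feasible} events such that
\[
s\sigma\in L^\#\iff\sigma\in F(\eta(s))\qquad(s\in\ol C,\ \sigma\in\Sigma_\#).
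\]
If $\eta(y,\sigma)$ is defined, then $\sigma\in F(y)$.

\begin{lem}\label{lem:blocks}
Under Assumption~2, the uncertainty sets partition $Y$, and the partition can be found in time $O(n|\Sigma|)$.
\end{lem}

\begin{proof}
The sets cover $Y$ because $\K$ is reachable. If $y\in U(s)\cap U(t)$, then $y=\eta(s')=\eta(t')$ with $Ps'=Ps$ and $Pt'=Pt$. Hence $U(s)=U(s')=U(t')=U(t)$.

The block of $y_0$ is its unobservable reach. For each block $B$ found and each $\sigma\in\Sigma_o$, form $\eta(B,\sigma)$ in time $O(|B|)$. If this set is nonempty, its unobservable reach is a block. Inspecting one element tells whether that block is new, and only then do we search it. Each block $B$ thus costs $O(|B||\Sigma|)$.
\end{proof}

Write $[y]$ for the block of $y$. Lookalike strings of $\ol C$ end in the same block; in particular, unobservable transitions do not leave a block. Conversely, if $s\in\ol C$ ends in $[y]$, then some lookalike of $s$ in $\ol C$ ends at $y$.

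\subsection{Closed triples}

Let Assumptions~1 and 2 hold. A \emph{cell} is a pair $(B,\sigma)$ of a block and an event in $\Sigma_\#$. We work with triples $(D,T,X)$, where $D$ is a set of \emph{dead} cells, $T\subseteq Y$ is a set of \emph{tainted} states, and $X\subseteq Y$ is a set of \emph{lost} states. A transition $(y,\sigma,\eta(y,\sigma))$ is \emph{live} if $([y],\sigma)\notin D$, and a path is live if all its transitions are.

Informally, a lost state must never be entered. A tainted state may be entered, but some discarded ambient string also leads to it. By (\ref{eq:ro}), no event feasible at such a state can be kept anywhere in its block.

\begin{defn}
A triple $(D,T,X)$ is \emph{closed} if the following hold for all $y\in Y$ and $\sigma\in\Sigma_\#$.
\begin{itemize}
\item[(R1)] Let $\sigma\in F(y)$. If $\eta(y,\sigma)$ is undefined, or $\eta(y,\sigma)\in X$, or $y\in T$, then $([y],\sigma)\in D$.
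\item[(R2)] Let $\sigma\in\Sigma_{uo}$, with $\eta(y,\sigma)$ defined. If $y\in T$ or $([y],\sigma)\in D$, then $\eta(y,\sigma)\in T$.
\item[(R3)] If $\sigma\in F(y)\cap\Sigma_u$ and $([y],\sigma)\in D$, then $y\in X$.
\item[(R4)] If there is no live path from $y$ to $y_f$, then $y\in X$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:sound}
Let $(D,T,X)$ be closed, with $y_0\notin X$. Then the language
\[
E:=\{s\in\Sigma^*\mid s\#\text{ labels a live path from }y_0\}
\]
belongs to $\CO(K,C)$.
\end{lem}

\begin{proof}
Clearly $E\subseteq K$. By (R1), no live transition enters $X$. A live path from $y_0$ therefore avoids $X$, and by (R4) it extends to a live path ending at $y_f$. So $E^\#$ is exactly the set of labels of live paths from $y_0$.

For controllability, let $s\in\ol E$, $\sigma\in\Sigma_u$ and $s\sigma\in L(\G)$. Since $\eta(s)\notin X$, (R3) gives $([\eta(s)],\sigma)\notin D$. By (R1) the transition exists, and so $s\sigma\in\ol E$.

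For relative observability we first prove that
\begin{equation}\label{eq:untainted}
s\in\ol E,\ s'\in\ol C,\ Ps=Ps',\ \eta(s')\notin T\ \Rightarrow\ s'\in\ol E.
\end{equation}
Use induction on $|s'|$; the case $s'=\epsilon$ is immediate. Let $s'=s''\sigma$ and $y=\eta(s'')$. If $\sigma$ is unobservable, (R2) shows that $y\notin T$ and $([y],\sigma)\notin D$. Induction gives $s''\in\ol E$, and hence $s'\in\ol E$. If $\sigma$ is observable, then $s$ has a prefix $s_1\sigma$ with $Ps_1=Ps''$. This prefix labels a live path and $\eta(s_1)\in[y]$, so $([y],\sigma)\notin D$. By (R1), $y\notin T$. Induction, applied to $s_1$ and $s''$, gives $s''\in\ol E$, and again $s'\in\ol E$.

Now let $Ps=Ps'$, $s\sigma\in E^\#$, $s'\in\ol C$ and $s'\sigma\in L^\#$. Put $y=\eta(s')$. Then $\sigma\in F(y)$, and $([y],\sigma)\notin D$ because $\eta(s)\in[y]$. By (R1), $y\notin T$ and $\eta(y,\sigma)$ is defined. From (\ref{eq:untainted}) we get $s'\in\ol E$, and so $s'\sigma\in E^\#$. This is (\ref{eq:ro}).
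\end{proof}

\subsection{Algorithm}

Only (R4) is not local. For it we use the following known result.

\begin{lem}[{\cite[Theorem~1.1]{BPW19}, \cite[Corollary~1.9]{Bra24}}]\label{lem:ssr}
Consider a directed graph with at most $\mu$ vertices and edges and a fixed source. Any online sequence of edge deletions, interleaved with $O(\mu)$ queries asking whether a vertex is reachable from the source, can be processed in expected total time $O(\mu\log^4\mu)$. It can also be processed deterministically in total time $\mu^{1+o(1)}$.
\end{lem}

\emph{Algorithm 1:} Input $\G$, $\K$, $\Sigma_o$ and $\Sigma_u$.

\noindent 1. Compute the sets $F(y)$ and the blocks. Set $D=T=X=\emptyset$. Initialize the structure of Lemma~\ref{lem:ssr} on the reversed transition graph, with source $y_f$. From now on, an element is put on a work list when it is first inserted into one of $D,T,X$.

\noindent 2. Insert into $D$ every $([y],\sigma)$ with $\sigma\in F(y)$ and $\eta(y,\sigma)$ undefined. Insert into $X$ every state with no path to $y_f$.

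\noindent 3. While the work list is nonempty, remove an entry and process it as follows.
\begin{itemize}
\item A new $y\in X$: for each transition $(y',\sigma,y)$, insert $([y'],\sigma)$ into $D$.
\item A new $y\in T$: insert $([y],\sigma)$ into $D$ for each $\sigma\in F(y)$, and insert the unobservable successors of $y$ into $T$.
\item A new $(B,\sigma)\in D$: if $\sigma\in\Sigma_{uo}$, insert the states of $\eta(B,\sigma)$ into $T$. If $\sigma\in\Sigma_u$, insert into $X$ each $y\in B$ with $\sigma\in F(y)$. In all cases, delete the $\sigma$-transitions out of states of $B$ from the reachability structure, and insert into $X$ the states thereby cut off from $y_f$.
\end{itemize}

\noindent 4. If $y_0\in X$, output the empty generator. Otherwise output the reachable part of $\K$ restricted to its live transitions, where $y\in Y_m$ stays marked if and only if $([y],\#)\notin D$.
\smallskip

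Transitions and successors in Step~3 always refer to the original $\K$; deletions affect only the reachability structure. Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumptions~1 and 2 hold, and put $\mu=n|\Sigma|$. The output of Algorithm~1 has marked behavior $\sup\CO(K,C)$. The algorithm can be implemented deterministically in time $\mu^{1+o(1)}$, or with randomization in expected time $O(\mu\log^4\mu)$.
\end{thm}

Before the proof we trace the algorithm on a small instance.

\begin{exmp}
Let $\alpha,\gamma$ be observable, let $\beta_1,\beta_2$ be unobservable, and take $\Sigma_u=\emptyset$. The generator $\K$ has initial state $0$, marker states $3,4$, and transitions
\[
0\xrightarrow{\beta_1}1,\qquad 0\xrightarrow{\beta_2}2,\qquad i\xrightarrow{\alpha}3\ \ (i=0,1,2),\qquad 0\xrightarrow{\gamma}4.
\]
The plant has one more transition $1\xrightarrow{\beta_1}5$, with $5$ marked. The blocks are $B=\{0,1,2\}$, $\{3\}$ and $\{4\}$. Step~2 kills $(B,\beta_1)$. This taints state $1$, which kills $(B,\alpha)$. States $1$ and $2$ are now cut off, so $(B,\beta_2)$ dies too. No further cell dies, and $\supO(K)=\{\gamma\}$. The larger language $\{\alpha,\gamma\}$ fails (\ref{eq:ro1}) on account of the ambient string $\beta_1$; the taint on state $1$ is what records this string.
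\end{exmp}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When the work list is empty, the triple $(D,T,X)$ is closed. By Lemma~\ref{lem:sound}, the output language lies in $\CO(K,C)$. Every insertion is demanded by one of (R1)--(R4), and the premise of each rule stays true when the three sets grow. By induction on insertions, $(D,T,X)$ is therefore contained componentwise in every closed triple.

Let $K'\in\CO(K,C)$ be nonempty. We construct a closed triple from it:
\begin{itemize}
\item $D'$ consists of the cells $(B,\sigma)$ for which there is no $s$ with $\eta(s)\in B$ and $s\sigma\in K'^{\#}$;
\item $T'$ consists of the states $y$ such that every $s\in\ol{K'}$ ending in $[y]$ has a lookalike in $\ol C\setminus\ol{K'}$ ending at $y$;
\item $X'$ consists of the states at which no string of $\ol{K'}$ ends.
\end{itemize}

For (R1), suppose $\sigma\in F(y)$ and $([y],\sigma)\notin D'$. Choose $s$ with $\eta(s)\in[y]$ and $s\sigma\in K'^{\#}$. There is at least one lookalike $s'\in\ol C$ of $s$ ending at $y$. By (\ref{eq:ro}), every such $s'$ satisfies $s'\sigma\in K'^{\#}$, and in particular $s'\in\ol{K'}$. Thus $\eta(y,\sigma)$ is defined and is not in $X'$, and $s$ shows that $y\notin T'$.

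For (R2), let $\sigma\in\Sigma_{uo}$ and $y'=\eta(y,\sigma)$, and let $s\in\ol{K'}$ end in $[y']=[y]$. If $y\in T'$, choose a lookalike $s'\in\ol C\setminus\ol{K'}$ of $s$ ending at $y$. If instead $([y],\sigma)\in D'$, choose any lookalike $s'\in\ol C$ of $s$ ending at $y$. In both cases $s'\sigma$ is a lookalike of $s$ in $\ol C\setminus\ol{K'}$ ending at $y'$. Hence $y'\in T'$.

For (R3) and (R4), let $y\notin X'$, say $y=\eta(s)$ with $s\in\ol{K'}$. If $\sigma\in F(y)\cap\Sigma_u$, controllability gives $s\sigma\in\ol{K'}$, so $([y],\sigma)\notin D'$. Moreover $s$ extends to a string of $K'\#$, whose path uses no cell of $D'$. This gives a path from $y$ to $y_f$ that is live with respect to $D'$.

So $(D',T',X')$ is closed, whence $D\subseteq D'$ and $X\subseteq X'$. Since $K'\neq\emptyset$, we have $y_0\notin X$. The paths of strings in $K'\#$ use no cell of $D'$, and hence none of $D$. Therefore the output language contains $K'$, and it equals $\sup\CO(K,C)$.

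It remains to bound the time. One search of $\K$, tracking the plant state, gives the sets $F(y)$, and Lemma~\ref{lem:blocks} gives the blocks. In Step~3, a lost state is charged its incoming transitions, a tainted state $O(|\Sigma|)$, and a dead cell $(B,\sigma)$ is charged $O(|B|)$. Since the blocks partition $Y$, these costs total $O(\mu)$.

The graph given to Lemma~\ref{lem:ssr} has size $O(\mu)$; we subdivide its edges to avoid loops and parallel edges. To list the states cut off by deleting a transition out of $y$, query $y$, and whenever a state is found to be newly cut off, query its predecessors. This finds every newly cut-off state $y'$. Indeed, take a simple path from $y'$ to $y_f$ before the deletion. It uses the deleted transition, and all its states from $y'$ up to $y$ are newly cut off, since otherwise $y'$ would still reach $y_f$. Each state is cut off at most once, so there are $O(\mu)$ queries. Lemma~\ref{lem:ssr} completes the proof.
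\end{proof}

\begin{cor}\label{cor:general}
Under Assumption~1 alone, a generator for $\sup\CO(K,C)$ can be computed deterministically in time $(2^n|\Sigma|)^{1+o(1)}$.
\end{cor}

\begin{proof}
As in \cite{CM89,CZW15}, pass to the generator whose state after $s\in\ol C$ is $(\eta(s),U(s))$, marked according to the first component. It has the same languages as $\K$ and satisfies Assumption~1. The uncertainty set of $s$ in it is $U(s)\times\{U(s)\}$, so it satisfies Assumption~2. It has at most $n2^n$ states, and is built in time $O(n^22^n|\Sigma|)$ by first tabulating the unobservable reach of each state. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Complexity under the observer property}

In this subsection $C=K$, $\Sigma_u=\emptyset$, and only Assumption~1 is imposed. The projection $P$ is an \emph{observer} for $K$ if, whenever $s\in\ol K$ and $Ps$ is a prefix of $t\in PK$, the string $s$ extends to a string of $K$ with projection $t$ (see \cite{FW08}).

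Call $\sigma\in\Sigma_\#$ \emph{ambiguous after} $t\in P\ol K$ if there are $s,s'\in\ol K$ with $Ps=Ps'=t$, $s\sigma\in K^\#$ and $s'\sigma\in L^\#\setminus K^\#$. This can be read off the uncertainty set belonging to $t$. Call $t=\sigma_1\cdots\sigma_r\in PK$ \emph{clean} if, with $\sigma_{r+1}:=\#$, no event of $\Sigma_{uo}\cup\{\sigma_{i+1}\}$ is ambiguous after $\sigma_1\cdots\sigma_i$, for any $0\le i\le r$.

\begin{thm}\label{thm:observer}
Let Assumption~1 hold, and let $P$ be an observer for $K$. Then
\begin{equation}\label{eq:formula}
\supO(K)=\{s\in K\mid Ps\text{ is clean}\}.
\end{equation}
On this class of inputs, membership in $\supO(K)$ is decidable in polynomial time, and emptiness is PSPACE-complete. For every $r\ge1$ the class contains an input with $3r+4$ states and $r+3$ events for which each generator of $\supO(K)$ has at least $2^r$ states.
\end{thm}

\begin{proof}
For $t=\sigma_1\cdots\sigma_r\in PK$, put $K_t:=K\cap P^{-1}\{t\}$. By the observer property, $\ol{K_t}$ consists of all $s\in\ol K$ such that $Ps$ is a prefix of $t$. Consequently $s\sigma\in K_t^\#$ if and only if $s\sigma\in K^\#$ and, for some $i$, we have $Ps=\sigma_1\cdots\sigma_i$ and $\sigma\in\Sigma_{uo}\cup\{\sigma_{i+1}\}$. If $t$ is clean, it follows that $K_t$ satisfies (\ref{eq:ro}). This gives one inclusion in (\ref{eq:formula}).

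Conversely, let $K'\subseteq K$ be $\ol K$-observable and $t\in PK'$. By (\ref{eq:ro2}), $K_t\subseteq K'$. If $t$ were not clean, there would be lookalike $s,s'\in\ol K$ and an event $\sigma$ with $s\sigma\in K_t^\#\subseteq K'^{\#}$ and $s'\sigma\in L^\#\setminus K^\#$. This contradicts (\ref{eq:ro}), and (\ref{eq:formula}) follows.

Cleanness is tested in one pass over $t$ that stores only the current uncertainty set. So membership takes polynomial time. Guessing $t$ event by event puts nonemptiness in nondeterministic polynomial space, which equals PSPACE.

For hardness, recall that it is PSPACE-complete to decide whether given complete deterministic automata $A_1,\dots,A_r$ over an alphabet $\Delta$ accept a common word \cite{Koz77}. Let $A_0$ be a one-state automaton accepting $\Delta^*$. Take $\Sigma_o=\Delta\cup\{\alpha,\omega\}$ and $\Sigma_{uo}=\{u\}$, with $\alpha,\omega,u$ new. The generator $\K$ is the reachable part of the following automaton. It starts with a chain $p_0\xrightarrow{u}\cdots\xrightarrow{u}p_r$, and $\alpha$ leads from $p_i$ to the initial state of a copy of $A_i$. The event $\omega$ leads from accepting states of the copies to a state $f$, and from their other states to a state $f'$. Only $f$ and $f'$ are marked, and $f$ has a $u$-loop. The plant is $\K$ with one more $u$-transition, from $f'$ (if present) to a new marker state.

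The projected marked continuations are $\alpha\Delta^*\omega$ from each $p_i$, $\Delta^*\omega$ from each state of a copy, and $\{\epsilon\}$ from $f$ and $f'$. So $P$ is an observer. The only ambiguities are those of $u$ after $\alpha w\omega$, where some $A_i$ rejects $w$. By (\ref{eq:formula}),
\[
\supO(K)=\{u^i\alpha w\omega u^j\mid 0\le i\le r,\ j\ge0,\ \text{all of }A_1,\dots,A_r\text{ accept }w\},
\]
which proves hardness. Finally, take $|\Delta|=r$, and let the two-state automaton $A_i$ accept the words in which the $i$th letter occurs an even number of times. Then $\K$ has $3r+4$ states. Strings $\alpha w$ with different parity vectors have different nonempty sets of continuations in $\supO(K)$, so $2^r$ states are needed.
\end{proof}

The argument for polynomial time in \cite[Section~III-D]{CZW15} uses the fact that $PK$ has a small generator when $P$ is an observer. That fact concerns the \emph{minimal} generator of $PK$. It does not bound the number of uncertainty sets, which exceeds $2^r$ in the example above.

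\section{A Matching Lower Bound}\label{sec:lower}

We now show that the exponent in Corollary~\ref{cor:general} cannot be lowered, even if only emptiness is to be decided.

\begin{thm}\label{thm:lower}
Consider inputs with $\Sigma_o=\{0,1\}$ and $\Sigma_{uo}=\{u\}$, in which $\K$ is a trim $n$-state subautomaton of a nonblocking plant with at most $n+1$ states. (Assumption~1 then holds.) Deciding whether $\supO(K)=\emptyset$ is EXPTIME-complete. For no constant $c<1$ does a deterministic RAM algorithm decide it in time $O(2^{cn})$.
\end{thm}

Fix a self-delimiting binary encoding of RAM programs. Let $\Acc$ be the set of binary words $x$, of any length $N$, with the following property: $x$ begins with the code of a program that accepts the input $x$ within $2^{N^2}$ steps, using integers of at most $2^N$ bits. We shall reduce $\Acc$ to emptiness, with $n/N^2$ as close to $1$ as we please. The reduction passes through Horn clauses and then through a game on a queue.

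\subsection{From random access machines to Horn clauses}

Identify $V=\{0,1\}^k$ with $\{0,\dots,2^k-1\}$, most significant bit first. The \emph{elementary maps} of $V$ are the identity, the flips of one fixed bit, $v\mapsto v-1\bmod 2^k$, and $v\mapsto\lfloor v/2\rfloor$.

A \emph{scheme of width $k$} has a finite set of labels, some of which are \emph{seeds} and one of which is the \emph{goal}. It also has clauses $e\leftarrow(f_1,e_1),\dots,(f_r,e_r)$, where $0\le r\le2$, the $e,e_i$ are labels, and the $f_i$ are elementary maps. The \emph{derivable} pairs $(v,e)$ form the least set such that $(0,e)$ is derivable for each seed $e$, and $(v,e)$ is derivable whenever all $(f_i(v),e_i)$ are, for some clause with head $e$. The scheme \emph{succeeds} if some pair with the goal label is derivable.

The next lemma adapts the simulation of \cite{HKO23,Hea23}.

\begin{lem}\label{lem:scheme}
Given $x\in\{0,1\}^N$, a Turing machine with $O(N)$ work space can output a scheme of width $k=N^2+O(N)$, with labels of $O(N)$ bits, that succeeds if and only if $x\in\Acc$.
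\end{lem}

\begin{proof}
\emph{Step 1: read-once memory.} We simulate the program in \emph{ticks}, passing through states $\xi_0,\xi_1,\dots$ of $2^{O(N)}$ bits each. The RAM memory is a binary trie of depth $2^N$, with the stored integers at its leaves; absent leaves stand for zero. The state $\xi_t$ holds $x$, the number $t$, program and step counters, an acceptance bit, a pointer to the root, scratch space, and at most one newly created trie node. A pointer to a node is the index $t$ of the state in which it was created. We encode $\xi_0$ as $x$ followed by zeros.

To load or store, the simulation reads the existing nodes on the relevant root-to-leaf path into scratch space, one per tick. It then creates a fresh, updated copy of the whole path, bottom-up and one node per tick. The old nodes are abandoned, so no node is read twice. One RAM step takes $O(2^N)$ ticks. The simulation idles once the program halts or exceeds a bound in the definition of $\Acc$, or if $x$ has no valid program code. Hence $2^\kappa$ ticks suffice, where $\kappa=N^2+N+O(1)$, and
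\[
\xi_{t+1}=\Phi(\xi_t,\xi_{a_t})\qquad(0\le t<2^\kappa).
\]
Here $\Phi$ is computable in time polynomial in the state length, and the $\kappa$-bit address $a_t\le t$ is a field of $\xi_t$. A tick that reads no node has $a_t=t$. Thus each address occurs at most twice among the $a_t$. We have $x\in\Acc$ if and only if some $\xi_t$ has its acceptance bit set. Put $k:=\kappa+1$.

\emph{Step 2: disjoint routes.} For $t<2^\kappa$ and $0\le j\le\kappa$, let $p_j(t)$ be the first $j$ bits of $a_t$, and let
\[
r_j(t):=|\{t'<t\mid p_j(t')=p_j(t)\}|.
\]
At most $2\cdot2^{\kappa-j}$ ticks share a prefix of length $j$, so $r_j(t)<2^{k-j}$. Let $v_j(t)\in V$ be $p_j(t)$ followed by $r_j(t)$ written in $k-j$ bits. Each $v_j$ is injective, $v_0(t)=t$, and $\lfloor v_\kappa(t)/2\rfloor=a_t$.

For $j<\kappa$, let $b_j(t)$ be bit $j+1$ of $a_t$. For $0\le h\le k-j$, let $v_{j,h}(t)$ consist of the first $k-h$ bits of $v_j(t)$ and the last $h$ bits of $v_{j+1}(t)$. Thus $v_{j,0}=v_j$ and $v_{j,k-j}=v_{j+1}$, and increasing $h$ by one changes at most one bit. We claim that
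\begin{equation}\label{eq:inj}
t\mapsto(b_j(t),v_{j,h}(t))\quad\text{is injective.}
\end{equation}
For $h=k-j$ this is the injectivity of $v_{j+1}$. Let $h<k-j$, and suppose that $t'<t$ have the same image. Then $p_{j+1}(t')=p_{j+1}(t)$, and $r_j(t'),r_j(t)$ agree outside their last $h$ bits. Therefore
\[
0<r_{j+1}(t)-r_{j+1}(t')\le r_j(t)-r_j(t')<2^h.
\]
But equality of the images also gives $r_{j+1}(t)\equiv r_{j+1}(t')\pmod{2^h}$, a contradiction.

\emph{Step 3: registers and rules.} A \emph{register} $R[v]$ has a name $R$ and a location $v\in V$. The names are $S$, $A_{j,h,b}$ and $B_{j,h,b}$. Put $\rho_j(t):=(\xi_t,r_0(t),\dots,r_j(t))$, and prescribe the contents
\[
S[t]=\xi_t,\qquad A_{j,h,b_j(t)}[v_{j,h}(t)]=\rho_{j+1}(t),\qquad B_{j,h,b_j(t)}[v_{j,h}(t)]=(\rho_\kappa(t),\xi_{a_t}),
\]
where $t\le2^\kappa$ for $S$, and $t<2^\kappa$ otherwise. All other registers are prescribed to be empty. By (\ref{eq:inj}), no register is assigned twice. The \emph{itinerary} of tick $t$ lists its $A$-registers in increasing lexicographic order of $(j,h)$, and then its $B$-registers in decreasing order.

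A \emph{rule} has a target name $R$, one or two sources $(R_i,f_i)$ with $f_i$ elementary, and a partial function $\varphi$. It may be applied at any $v$. If the registers $R_i[f_i(v)]$ are nonempty and $\varphi$ is defined on their contents, the rule writes the value of $\varphi$ into $R[v]$. We use the following rules, for all values of the indices.
\begin{itemize}
\item[(a)] \emph{Ranking}, with target $A_{j,0,b}[v]$. The first source is $S[v]$ if $j=0$, and $A_{j-1,k-j+1,b'}[v]$ otherwise. The rule requires that the source describe a tick $t<2^\kappa$ with $b_j(t)=b$. The source then supplies $\rho_j(t)$, and $v=v_j(t)$. One version of the rule requires $r_j(t)=0$, and appends $r_{j+1}(t)=0$. The other requires $r_j(t)>0$ and has the second source $A_{j,0,b''}[v-1]$. If nonempty, this source holds $\rho_{j+1}(t^-)$, where $t^-$ is the latest tick before $t$ with $p_j(t^-)=p_j(t)$. The rule appends
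\[
r_{j+1}(t)=\begin{cases}r_{j+1}(t^-)+1,&b''=b,\\ r_j(t)-r_{j+1}(t^-)-1,&b''\ne b.\end{cases}
\]
\item[(b)] \emph{Moving.} Let $R',R$ be two $A$-names with the same $j$, or two $B$-names, and let $f$ be the identity or a bit flip. The rule copies $R'[f(v)]$ to $R[v]$, on the following condition: in the itinerary of the tick described by the content, the name $R$ directly follows $R'$, and $f$ exchanges the two locations. This condition is computable from the content. Since $f$ is an involution, the copy lands at its prescribed location.
\item[(c)] \emph{Fetching.} Write into $B_{\kappa-1,2,b}[v]$ the pair formed by the contents of $A_{\kappa-1,2,b}[v]$ and $S[\lfloor v/2\rfloor]$.
\item[(d)] \emph{Stepping.} From the content $(\rho_\kappa(t),\xi_{a_t})$ of $B_{0,0,b}[v-1]$, compute $\Phi(\xi_t,\xi_{a_t})$ and write it into $S[v]$.
\end{itemize}
Applied to prescribed contents, each rule writes only the prescribed content of its target. Conversely, starting from $S[0]=\xi_0$, the rules produce all prescribed contents. Indeed, suppose that $S[0],\dots,S[t]$ and the itineraries of all ticks before $t$ are filled. Since $t^-<t$ and $a_t\le t$, rules (a)--(c) fill the itinerary of $t$ in order, and (d) then fills $S[t+1]$.

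\emph{Step 4: clauses.} Pad all contents to one length $2^{O(N)}$. There are $k^{O(1)}$ rules, and a single polynomial-time algorithm evaluates their functions. The standard log-space uniform conversion of algorithms to circuits \cite[Chapter~6]{AB09} gives, for each rule, a circuit of size $2^{O(N)}$ and fan-in at most two, which can be listed in space $O(N)$. It outputs the bits of $\varphi$ and a flag saying that $\varphi$ is defined. By conjoining tautologies, we make the flag depend syntactically on every source.

Introduce two labels, ``has value $0$'' and ``has value $1$'', for each bit of each register name and for each gate of each rule. An input gate gets clauses copying the bit of its source, through the map $f_i$. Every other gate gets one clause for each row of its truth table. A target bit gets clauses deriving its value from that of the corresponding output gate, together with value $1$ of the flag. Clauses of these last two kinds use the identity map. The seeds describe $S[0]=\xi_0$, and the goal says that the acceptance bit of $S$ is $1$.

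By induction on derivations, a register bit is derived only with its prescribed value. Likewise, a gate value is derived only if all sources feeding the gate are prescribed to be nonempty, and the value is correct for them. Every application of a rule can be reproduced by the clauses. So the scheme succeeds if and only if $x\in\Acc$.
\end{proof}

\subsection{From Horn clauses to a queue game}

A \emph{queue game} has a finite control set $Z$, a finite alphabet $\Gamma$ containing a blank, and a partial function $\tau:Z\times\Gamma\times\{0,1\}^2\to Z\times\Gamma$. A round starts at a position $(z,\gamma_1\cdots\gamma_\lambda)$, with $\lambda\ge2$. Adam chooses a bit $\alpha$, and then Eve chooses a bit $\alpha'$. If $\tau(z,\gamma_1,\alpha,\alpha')=(z',\gamma')$, play moves to $(z',\gamma_2\cdots\gamma_\lambda\gamma')$. If $\tau$ is undefined, Eve loses. She wins all infinite plays.

\begin{lem}\label{lem:game}
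For each integer $\beta\ge1$ there is a queue game with $|\Gamma|\le2^{\beta+O(1)}$, the constant being independent of $\beta$, that has the following property. Given $x\in\{0,1\}^N$, one can compute in polynomial time a position from which Eve wins if and only if $x\notin\Acc$. Its queue has length $\lambda\le N^2/\beta+O(N)$, and all but $O(N)$ of its symbols are blank.
\end{lem}

\begin{proof}
Consider the following one-tape alternating Turing machine \cite{CKS81}. It stores $x$ and a pair $(v,e)$ of the scheme in Lemma~\ref{lem:scheme}. Initially it guesses $v$ and sets $e$ to the goal. If $v=0$ and $e$ is a seed, it accepts. Otherwise it guesses a clause with head $e$, and checks the guess by running the machine of Lemma~\ref{lem:scheme}. It rejects a wrong guess, and accepts if the clause has no premise. In the remaining case it universally picks a premise $(f_i,e_i)$, replaces $(v,e)$ by $(f_i(v),e_i)$, and repeats. This machine accepts if and only if the scheme succeeds.

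Store $v$ with $\beta$ bits per tape cell. Each elementary map can be applied in place, using a fixed number of marks and a counter of $O(\log k)$ bits. Everything other than $v$ fits in $O(N)$ cells. So $N^2/\beta+O(N)$ cells suffice, over an alphabet of size $2^{\beta+O(1)}$. Initially all cells but those of $x$ are blank.

We may assume that all choices of the machine are binary. Close the tape into a circle, and flag the scanned cell by one more bit. The game control holds the machine state and one tape cell, and the queue holds the other cells. Each round appends the held cell to the queue and takes in the front cell. When the flagged cell is taken in, a machine step is performed. The flag then passes to the outgoing cell or to the next incoming one, according to the head movement. Adam makes the existential choices and Eve the universal ones. Let $\tau$ be undefined exactly in accepting machine states, and let rejecting states loop. Then Eve wins if and only if the machine does not accept.
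\end{proof}

\subsection{From the queue game to relative observability}

Fix the game of Lemma~\ref{lem:game}. Encode each $\gamma\in\Gamma$ by a word $\code\gamma\in\{0,1\}^m$. The blank has code $10\cdots0$. The other symbols have distinct codes that start with $0$ and contain exactly $\lfloor(m-1)/2\rfloor\ge1$ ones. There are at least $2^{m-1}/m$ such words, so we can take $m=\beta+O(\log(\beta+1))$. No code is bitwise below another.

A round in which the front symbol is $\gamma$ and the players choose $\alpha,\alpha'$ is recorded as $\code\gamma\alpha\alpha'$. The \emph{record} of a finite play that Eve has not lost is the concatenation of the records of its rounds.

Given an initial position $(z_0,\gamma_1\cdots\gamma_\lambda)$, put $\ell:=(\lambda-1)(m+2)$. We define $\K$ and $\G$ together. Calling an event \emph{illegal} at a state means that it is undefined there in $\K$, while in $\G$ it leads to an extra marker state $\bot$ with no outgoing transitions. Otherwise the two generators coincide. Transitions not mentioned are undefined in both.
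\begin{itemize}
\item \emph{Delay states} $d_1,\dots,d_{\ell+1}$. For $i>1$, both $0$ and $1$ lead from $d_i$ to $d_{i-1}$. At $d_1$, the event $0$ is illegal.
\item \emph{Control states} $(z,\gamma,\pi)$, with $z\in Z$, $\gamma\in\Gamma$, and $\pi$ a binary word of length at most $m+1$. Let $\sigma\in\{0,1\}$. If $|\pi|\le m$, then $\sigma$ leads to $(z,\gamma,\pi\sigma)$. If $\pi\sigma=\code{\hat\gamma}\alpha\alpha'$ and $\tau(z,\hat\gamma,\alpha,\alpha')=(z',\gamma')$, then $\sigma$ leads to $(z',\gamma',\epsilon)$. In all other cases $\sigma$ is illegal. If bit $|\pi|+1$ of $\code\gamma00$ is $1$, then $u$ leads from $(z,\gamma,\pi)$ to $d_{\ell+1}$.
\item \emph{Clock states} $h_{\alpha,i}$, with $\alpha\in\{0,1\}$ and $0\le i\le m+1$. Both $0$ and $1$ increase $i$ by one modulo $m+2$. The event $u$ leads to $w_\alpha$ if $i=m$, and to $w_*$ otherwise.
\item \emph{Witness states} $w_0,w_1,w_*$, and a state $o$. The event $\alpha$ leads from $w_\alpha$ to $o$, and both $0$ and $1$ lead from $w_*$ to $o$. At $o$, all three events are self-loops.
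\item \emph{Start states} $p_1\xrightarrow{u}\cdots\xrightarrow{u}p_r$, with $p_1$ initial, and transitions $p_i\xrightarrow{0}y_i$. The list $y_1,\dots,y_r$ consists of $(z_0,\gamma_\lambda,\epsilon)$, $h_{0,0}$, $h_{1,0}$, the states $d_i$ for which bit $i$ of $\code{\gamma_1}00\cdots\code{\gamma_{\lambda-1}}00$ is $1$, and finally $y_r=o$.
\end{itemize}
All states are marked except the witness and start states. Unreachable states are discarded. Then $\K$ is trim, $\G$ is nonblocking, and $\ol K\cap L_m(\G)=K$. A blank contributes only one start state, so for fixed $\beta$ we have $r\le\lambda+O(N)$ and
\begin{equation}\label{eq:size}
n\le(m+3)\lambda+O(N)\le\frac{m+3}{\beta}N^2+O(N).
\end{equation}

Call $t\in\{0,1\}^*$ \emph{safe} if no string of $L(\G)$ whose projection is a prefix of $0t$ leads to $\bot$. A \emph{safe tree} is a nonempty prefix-closed set $W$ of safe words such that, for each $t\in W$, at least one of $t0,t1$ is in $W$, and both are if $|t|\equiv m\pmod{m+2}$.

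\begin{lem}\label{lem:tree}
A safe tree exists if and only if Eve wins from the initial position.
\end{lem}

\begin{proof}
We show that the safe words whose length is a multiple of $m+2$ are exactly the records. The proof is by induction on the number of rounds, with the following invariant. If $t$ records a play reaching a position $(z,\gamma_1\cdots\gamma_\lambda)$, then the uncertainty set after $0t$ contains exactly one control state, namely $(z,\gamma_\lambda,\epsilon)$. For $i\le\ell$, it contains $d_i$ if and only if bit $i$ of $\code{\gamma_1}00\cdots\code{\gamma_{\lambda-1}}00$ is $1$. The empty word is safe, and the start states establish the invariant for it.

Let $t$ be a record and $\pi\in\{0,1\}^{m+2}$. Just before the $i$th event of $\pi$, the state $d_1$ is possible if and only if bit $i$ of $\code{\gamma_1}00$ is $1$. So the delay states meet no illegal event exactly when $\pi\ge\code{\gamma_1}00$ bitwise. The control states meet none exactly when $\pi=\code{\hat\gamma}\alpha\alpha'$ with $\tau(z,\hat\gamma,\alpha,\alpha')$ defined. As no code is below another, the two conditions force $\hat\gamma=\gamma_1$. Hence $t\pi$ is safe if and only if it is a record.

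In that case the new control state is $(z',\gamma',\epsilon)$, where $(z',\gamma')=\tau(z,\gamma_1,\alpha,\alpha')$. The old delay states have moved down by $m+2$ places or disappeared. A string that enters $d_{\ell+1}$ after $j$ events of $\pi$, with $0\le j\le m+1$, ends at $d_{\ell-(m+2)+j+1}$. Thus $\code{\gamma_\lambda}00$ is written into the last $m+2$ places, and the invariant is preserved.

If Eve has a winning strategy, the prefixes of records of plays consistent with it form a safe tree. Conversely, let $W$ be a safe tree and let $t\in W$ be a record. Extend $t$ within $W$ to $t\pi$ with $|\pi|=m$. For either choice $\alpha$ of Adam, we have $t\pi\alpha\in W$, and some $t\pi\alpha\alpha'$ is in $W$. This word is safe, and hence a record. By answering $\alpha'$, Eve keeps the record in $W$ forever.
\end{proof}

\begin{lem}\label{lem:ro}
A safe tree exists if and only if $\supO(K)\ne\emptyset$.
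\end{lem}

\begin{proof}
(Only if) Let $W$ be a safe tree, and put $K':=K\cap P^{-1}(0W)$. We claim that
\begin{equation}\label{eq:closure}
\ol{K'}=L(\G)\cap P^{-1}(\{\epsilon\}\cup0W).
\end{equation}
The inclusion $\subseteq$ is clear. By safety, a string in the right-hand side does not lead to $\bot$. If it ends at a marker state, it is in $K'$. If it ends at a start state, appending $0$ gives a string of $K'$. If it ends at a witness state, the branching condition on $W$ supplies an event that extends it to a string of $K'$. This proves (\ref{eq:closure}), and in particular $K'\neq\emptyset$. Condition (\ref{eq:ro1}) follows from (\ref{eq:closure}). Condition (\ref{eq:ro2}) follows from the definition of $K'$ and $\ol K\cap L_m(\G)=K$.

(If) Let $K'\subseteq K$ be nonempty and $\ol K$-observable. Put $W:=\{t\mid0t\in P\ol{K'}\}$. This set is prefix-closed, and it is nonempty because every word of $PK$ begins with $0$. Let $t\in W$, and choose $t'$ with $0tt'\in PK'$. The string $u^{r-1}0\,t\,u\,t'$ ends at $o$, so it belongs to $K'$ by (\ref{eq:ro2}). Its prefixes include $u$ and $u^{r-1}0tu$. Thus every word of $P\ol{K'}$ is the projection of some $s$ with $su\in\ol{K'}$.

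We show by induction on length that every string of $L(\G)$ with projection in $P\ol{K'}$ lies in $\ol{K'}$. This holds for $\epsilon$. Let $s'\sigma$ be such a string; by induction, $s'\in\ol{K'}\subseteq\ol K$. There is a lookalike $s$ of $s'$ with $s\sigma\in\ol{K'}$. For $\sigma=u$ this was just shown, and for observable $\sigma$ it follows from $P(s'\sigma)\in P\ol{K'}$. By (\ref{eq:ro1}), $s'\sigma\in\ol{K'}$.

No string of $\ol{K'}$ leads to $\bot$, so all words of $W$ are safe. Let $t\in W$. If $|t|\equiv m\pmod{m+2}$, the clock states provide strings with projection $0t$ ending at $w_0$ and at $w_1$. Otherwise they provide one ending at $w_*$. These strings are in $\ol{K'}$ but not in $K$, so each has a one-event continuation in $\ol{K'}$. This is the branching condition for $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each fixed $\beta$, Lemmas~\ref{lem:game}--\ref{lem:ro} give a polynomial-time map from $x$ to an input of the stated form. It satisfies (\ref{eq:size}) and
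\begin{equation}\label{eq:red}
\supO(K)=\emptyset\iff x\in\Acc.
\end{equation}
Every language in EXPTIME reduces to $\Acc$: take a program for it that ignores a leading program code and trailing padding, prefix its code to the input, and pad to a suitable polynomial length. With Corollary~\ref{cor:general}, this proves EXPTIME-completeness.

Suppose that some algorithm decides emptiness in time $O(2^{cn})$, with $0<c<1$. Since $m/\beta\to1$, we can fix $\beta$ with $c(m+3)/\beta<1$. Let $\Pi$ be the program that, on input $x$, builds $\G$ and $\K$, runs this algorithm, and accepts if and only if $\supO(K)\ne\emptyset$. By (\ref{eq:size}), for all large $N$ the program $\Pi$ halts within $2^{N^2}$ steps on inputs of length $N$. Its integers have $N^{O(1)}\le2^N$ bits. Let $x$ be the code of $\Pi$ followed by sufficiently many zeros. By the definition of $\Acc$, we have $x\in\Acc$ if and only if $\Pi$ accepts $x$. By (\ref{eq:red}), $\Pi$ accepts $x$ if and only if $x\notin\Acc$. This contradiction completes the proof.
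\end{proof}

\section{Conclusions}\label{sec:concl}

Under the two assumptions of \cite{CZW15}, the supremal relatively observable sublanguage, with or without controllability, can be computed in time almost linear in the transition table. Under Assumption~1 alone, the cost is essentially that of one subset construction, and no deterministic algorithm achieves a smaller exponent, even for emptiness. The observer property lowers the emptiness problem for $\supO(K)$ from EXPTIME-complete to PSPACE-complete, but it does not prevent an exponential number of states.

Two questions remain. Our lower bound is proved by diagonalization, and it does not cover randomized algorithms. We also do not know whether the time in Theorem~\ref{thm:main} can be reduced to $O(n|\Sigma|)$.

\end{document}
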